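# Out-of-Sample Guarantees under Finite Model Uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract.** An ambiguity set of $N$ independently fitted transition models typically misses the true kernel, and so does its convex hull when $N$ is smaller than the number of states. We ask whether its worst-case values nevertheless bound the true performance from below. Our only assumption is that, for each fixed one-step payoff, a fitted model avoids overestimation with probability at least $\gamma$. We prove that, with high probability and on every finite state space, the convex hull comes within $18N^{-\gamma}$ of the true transition law in total variation. Moreover, no policy is overvalued by more than $O(H^{2-\gamma}N^{-\gamma})$, where $H$ is the effective horizon. For $\gamma<1/2$ both exponents are optimal. Earlier bounds under this assumption require $N$ to grow linearly with the number of states. If the assumption holds only up to a tolerance, however small, the uniform guarantee fails. The robust-optimal policy then remains protected at a rate independent of the state space, but with two actions the exponent of $N$ drops from $\gamma$ to order $1/H$.

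**Keywords:** Markov decision processes; model uncertainty; finite ambiguity sets; halfspace depth; fluctuation theory

## 1. Introduction

A robust Markov decision problem evaluates each policy under the least favourable transition law in an ambiguity set. Sester and Decker (2024) study ambiguity sets with finitely many candidates, such as models fitted to different periods of a data record, and give a $Q$-learning algorithm for the resulting robust value. They point out that their guarantees refer to the specified set, which need not contain the law that generated the data.

This leaves open what the robust value says about the real environment. The usual argument is that the worst case over a set containing the truth is a lower bound for the truth. It is unavailable when a few models are fitted on a large state space.

To see the difficulty, consider bets on the next state. Suppose that each fitted model overvalues any given bet with probability at most $1-\gamma$. A bet fixed in advance is then overvalued by all $N$ models with probability at most $(1-\gamma)^N$. However, whenever the convex hull of the models misses the true law, a separating hyperplane defines a bet that all of them overvalue. A policy computed from the models may place exactly such bets, and may do so at every step.

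In this paper, we determine how large this overvaluation can be. The models are independent of each other, but the rows of a single model may be arbitrarily dependent, as they are when parameters or data are shared across states. We assume neither unbiasedness nor any bound on the size of the errors.

### 1.1. Our contribution

1.) We show that the convex hull of the fitted laws approaches the true law in total variation at rate $N^{-\gamma}$, with an absolute constant (Theorem 3.1). Thus the probability $\gamma$ is itself the exponent.

2.) We bound the overvaluation of all policies at once by $128H^{2-\gamma}N^{-\gamma}$, with a failure probability that does not depend on the state space (Theorem 3.2). For $\gamma<1/2$ we prove a lower bound that matches up to a logarithm (Theorem 3.3).

3.) We treat models that satisfy the assumption only up to a tolerance, such as empirical kernels. A bound independent of the state space survives for the robust-optimal policy, but the required number of models becomes exponential in the horizon (Theorems 4.1 and 4.2).

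### 1.2. Related work

Robust dynamic programming is developed in Iyengar (2005) and Nilim and El Ghaoui (2005). Out-of-sample guarantees are usually based on confidence regions or divergence balls; see Wiesemann et al. (2013) and Li et al. (2025). Russel and Petrik (2019) and Lobo et al. (2023) dispense with confidence regions in a Bayesian setting.

Ensembles of logarithmic size are used for exploration by Tiapkin et al. (2022) and Cassel and Rosenberg (2026). Their one-sided bounds compare the ensemble with the optimal value function, which is fixed in advance. Cassel and Rosenberg note that covering the possible value functions instead leads to an ensemble size linear in the number of states. Leave-one-out arguments do handle data-dependent value functions (Agarwal et al., 2020; Zurek and Chen, 2026), but rely on independent rows.

The closest results are geometric. Our assumption says that the true law has halfspace (Tukey) depth at least $\gamma$ with respect to the distribution of the fitted law. Following Wendel (1962) and Haussler and Welzl (1987), Hayakawa et al. (2023) show that about $3d/\gamma$ samples capture such a point of $\mathbb R^d$ in their convex hull with probability $1/2$. Dimension-free approximation theorems are known in Hilbert spaces and in spaces of nontrivial type (Pisier, 1981; Adiprasito et al., 2020; Ivanov, 2021). They do not apply to total variation, and we know of no earlier dimension-free bound in this distance based on depth alone.

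Our proof of Theorem 3.1 uses exponential weights (Freund and Schapire, 1997), which Zhong et al. (2019) also employ to cover a distribution by a mixture. The new step is to obtain the step sizes from Sparre Andersen's identity for random walks. We also use the following known ideas:

- the total variance argument of Azar et al. (2013), in a self-bounding form as in Li et al. (2024);
- comparison with uniformly random actions (Kearns et al., 1999);
- stability under deletion of data (Bousquet and Elisseeff, 2002);
- the replacement of negations by threshold functions when a total count is known (Berkowitz, 1982).

### 1.3. Structure

Section 2 specifies the problem. Section 3 contains the uniform guarantees and their optimality. Section 4 concerns the robust-optimal policy and positive tolerances. The theorems are proved in Appendix A.

## 2. Setting and specification of the problem

### 2.1. Setting

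Let $\mathcal X$ and $A$ be finite state and action spaces with $|A|\ge2$. Let $r:\mathcal X\times A\times\mathcal X\to[0,1]$ be the reward, $\alpha\in(0,1)$ the discount factor, and $H:=1/(1-\alpha)$. For a probability vector $p$ we write $p[g]:=\sum_yp(y)g(y)$, and we set $d_{\rm TV}(p,q):=\max_B|p(B)-q(B)|$.

The true transition kernel is $P$. The fitted kernels $P^{(1)},\dots,P^{(N)}$ are independent and identically distributed random kernels. They define the ambiguity sets
$$\mathcal P(x,a):=\{P^{(1)}(x,a),\dots,P^{(N)}(x,a)\}.$$

A policy is a sequence $\mathbf a=(a_t)_{t\ge0}$ of maps $a_t:\mathcal X\to A$. Its expected discounted reward from $x$ under $P$ is $J_{\mathbf a}(x)$. Its robust value $V_{\mathbf a}(x)$ is the infimum of the expected discounted reward when nature selects a member of $\mathcal P(y,a_t(y))$ at every time $t$ and state $y$. The function $V:=\sup_{\mathbf a}V_{\mathbf a}$ satisfies
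$$V(x)=\max_aQ^*(x,a),\qquad Q^*(x,a)=\min_kP^{(k)}(x,a)\big[r(x,a,\cdot)+\alpha V\big];\tag{2.1}$$
see Iyengar (2005) or Sester and Decker (2024). We call a stationary policy *robust-optimal* if it is greedy for $Q^*$.

Some candidate always has a one-step expectation no larger than that of a given mixture. Hence, if a kernel $\bar P$ satisfies $\bar P(x,a)\in\operatorname{co}\mathcal P(x,a)$ for all pairs, then
$$V_{\mathbf a}(x)\le\text{the value of $\mathbf a$ from $x$ under $\bar P$}.\tag{2.2}$$

### 2.2. The assumption on the fitted models

**Assumption 2.1.** There are $\gamma\in(0,1/2]$ and a tolerance $\eta\ge0$ such that, for every pair $(x,a)$ and every deterministic $g:\mathcal X\to[0,1]$,
$$\mathbb P\Big(P^{(1)}(x,a)[g]\le P(x,a)[g]+\eta\Big)\ge\gamma .$$

For $\eta=0$ the condition extends to all real-valued $g$ by rescaling. A condition of this kind is necessary. If the probability vanishes for some $g$, then the one-step problem with reward $g$ is overvalued by more than $\eta$ for every $N$.

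The restriction $\gamma\le1/2$ loses little. If the condition holds with $\eta=0$ and $\gamma>1/2$, applying it to $g$ and $-g$ for generic $g$ shows that each fitted row is exact with probability at least $2\gamma-1$.

**Example 2.2.**

(a) If the direction of the error $P^{(1)}(x,a)-P(x,a)$ is symmetrically distributed, the assumption holds with $\eta=0$ and $\gamma=1/2$.

(b) If the error is centred and log-concave, it holds with $\eta=0$ and $\gamma=1/e$, by Grünbaum's inequality.

(c) If each row is the empirical law of $n$ independent draws, with any coupling between rows, it holds with $\eta=1/n$ and $\gamma=1/e$. Indeed, a sum of $n$ independent nonnegative variables of mean one is below $n+1$ with probability at least $1/e$ (Fu et al., 2026; Nie and Wei, 2026).

(d) Parametric fits may need $\eta>0$. For the model $\operatorname{Bin}(10,\hat p)$ of $\operatorname{Bin}(10,p)$, some fixed function has fitted expectation $(\hat p-p)^2$ and true expectation zero.

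### 2.3. Specification of the problem

Fix an initial state $x_0$. We study the *overvaluation* $V_{\mathbf a}(x_0)-J_{\mathbf a}(x_0)$ of policies that may depend on the fitted models. For an accuracy $\varepsilon\in(0,H]$ we use throughout
$$T:=\big\lceil H\log(8H^2/\varepsilon)\big\rceil,\qquad\text{so that}\qquad H^2\alpha^T\le\varepsilon/8.\tag{2.3}$$

## 3. Guarantees for all policies

### 3.1. The convex hull of the fitted models

Our first result concerns a single state–action pair.

**Theorem 3.1.** *Let $p$ be a probability vector on a finite set. Let $p_1,\dots,p_N$ be i.i.d. random probability vectors with $\mathbb P(p_1[g]\le p[g])\ge\gamma$ for every function $g$. Let $\theta\in(0,1]$ and $L:=N^\gamma\theta^{1-\gamma}/8$. Then, with probability at least $1-e^{-L}$, there is $\bar p\in\operatorname{co}\{p_1,\dots,p_N\}$ such that*
$$\big|\bar p[g]-p[g]\big|\le\frac{2\theta+\operatorname{Var}_p(g)}{L}\qquad\text{for all $[0,1]$-valued }g.\tag{3.1}$$
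*In particular, $d_{\rm TV}(p,\operatorname{co}\{p_1,\dots,p_N\})\le18N^{-\gamma}$ with probability at least $1-e^{-N^\gamma/8}$.*

The proof tests the assumption on functions supported on a few randomly chosen states. The error of a model on such a function is a random walk whose steps are at least $-1$, because probabilities are nonnegative. The assumption limits how often this walk is negative. Fluctuation theory converts this information about signs into an exponential moment bound, which determines the weight of the model in the mixture.

### 3.2. The out-of-sample bound and its optimality

Applying the total variation bound at each step would give an error of order $H^2N^{-\gamma}$. The choice $\theta=1/H$ gives a better dependence on the horizon.

**Theorem 3.2.** *Let Assumption 2.1 hold with $\eta=0$. Let $\varepsilon\in(0,H]$, let $K\ge1$ be an integer, and suppose that*
$$N\ge K\Big\lceil\big(128H^{2-\gamma}/\varepsilon\big)^{1/\gamma}\Big\rceil .$$
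*Then, with probability at least $1-|A|^Te^{-8KH/\varepsilon}$,*
$$J_{\mathbf a}(x_0)\ge V_{\mathbf a}(x_0)-\varepsilon$$
*holds simultaneously for all policies $\mathbf a$ and all reward functions with values in $[0,1]$.*

The failure probability is at most $\delta$ once $K\ge\frac{\varepsilon}{8H}\big(T\log|A|+\log\frac1\delta\big)$. For fixed $\alpha$, $|A|$ and $\delta$, the choice $K=1$ therefore suffices for small $\varepsilon$. This gives the rate $128H^{2-\gamma}N^{-\gamma}$, uniformly over state spaces.

**Theorem 3.3.** *For every $\gamma\in(0,1/2)$ there is $c>0$ with the following property. Let $\alpha\ge1/2$ and $N^\gamma\ge H^{1-\gamma}$. Then there is a problem with two actions, satisfying Assumption 2.1 with $\eta=0$, in which*
$$\sup_{\mathbf a}\big(V_{\mathbf a}(x_0)-J_{\mathbf a}(x_0)\big)\ge\frac{c\,H^{2-\gamma}N^{-\gamma}}{\log(NH)}$$
*with probability at least $3/4$. For $\gamma=1/2$ the same holds with $H$ in place of $H^{2-\gamma}$. For every $\gamma\in(0,1/2]$ and $N\ge2$, the distance in Theorem 3.1 can be at least $cN^{-\gamma}/\log N$ with probability at least $3/4$.*

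The condition on $N$ only says that $H^{2-\gamma}N^{-\gamma}$ does not exceed the trivial bound $H$. The examples are built from stable laws of index $1/(1-\gamma)$, and their number of states is polynomial in $NH$.

**Remark 3.4 (Robust $Q$-learning).** Suppose that the error certificate of Sester and Decker (2024) gives $\|Q_t-Q^*\|_\infty\le\zeta$ for an iterate of their algorithm. A policy $\mathbf a$ that is greedy for $Q_t$ then has robust value at least $V-2H\zeta$. On the event of Theorem 3.2,
$$J_{\mathbf a}(x_0)\ge\max_aQ_t(x_0,a)-(2H+1)\zeta-\varepsilon .$$
The certificate thus becomes a statement about the true environment. The mixture in Theorem 3.1 depends on the unknown law, but it never has to be computed.

## 4. Guarantees for the robust-optimal policy

For $\eta>0$ the uniform guarantees of Section 3 fail. On a sufficiently large state space, the supports of $N$ empirical laws cover only a small part of the true law. A policy that bets on these supports is overvalued by an amount that does not decrease with $N$.

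The robust-optimal policy is more constrained, because its value function can only decrease when a model is added. This yields a guarantee even when the convex hull is far from the truth.

**Theorem 4.1.** *Let Assumption 2.1 hold with any $\eta\ge0$. For $\varepsilon\in(0,H]$ and $\delta\in(0,1)$ set*
$$K:=\big\lceil 8H^2|A|^T/\varepsilon\big\rceil,\qquad M:=\big\lceil\gamma^{-1}\log(2K^2/\delta)\big\rceil .$$
*If $N\ge KM$, then with probability at least $1-\delta$ every robust-optimal policy $\mathbf a^*$ satisfies*
$$J_{\mathbf a^*}(x_0)\ge V(x_0)-\eta H^2-\varepsilon .$$

For fixed $\alpha$ and $|A|$, this is the rate $N^{-1/(1+H\log|A|)}$ up to logarithms. The next result shows that an exponent of order $1/H$ is unavoidable. It also shows that, for $\eta=0$ and long horizons, restricting attention to the robust-optimal policy does not improve the exponent $\gamma$.

**Theorem 4.2.** *Let $\alpha\ge1/2$ and $N\ge5$. In each of the following cases there is a problem with two actions that satisfies Assumption 2.1 and in which, with probability at least $3/4$, every robust-optimal policy $\mathbf a^*$ obeys the stated bound.*

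*(i) For $\eta=0$ and any $\gamma\in(0,1/2]$, with $c,C>0$ depending only on $\gamma$,*
$$V(x_0)-J_{\mathbf a^*}(x_0)\ge cHN^{-\gamma-C/H}/\log N.$$

*(ii) For $\gamma=1/2$ and any $\eta>0$, with an absolute constant $C$,*
$$V(x_0)-J_{\mathbf a^*}(x_0)\ge\tfrac14HN^{-C/H}.$$

Taking $\eta\le\varepsilon/H^2$ in (ii) shows that the conclusion of Theorem 4.1 can fail whenever $5\le N<(H/8\varepsilon)^{H/C}$. These examples use strong dependence between the rows of a model. We do not claim that the dependence on $|A|$ in Theorem 4.1 is optimal.

## Appendix A. Proofs and auxiliary results

### A.1. Auxiliary results

**Lemma A.1** (Sparre Andersen; Feller, 1971, Section XII.7, Theorem 1). *Let $(S_n)$ be a real random walk with $S_0=0$, and let $\tau:=\inf\{n\ge1:S_n<0\}$. Then for $s\in(0,1)$,*
$$1-\mathbb E[s^\tau;\tau<\infty]=\exp\Big(-\sum_{n\ge1}\frac{s^n}{n}\,\mathbb P(S_n<0)\Big).\tag{A.1}$$

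**Lemma A.2.** *Suppose that the step $\xi$ of the walk takes finitely many values, all at least $-1$. Let $\lambda\in[1-s,1]$ be the right-hand side of (A.1). Then $\mathbb E[e^{-\lambda\xi}]\le1/s$.*

*Proof.* Put $\varphi(t):=\mathbb E[e^{-t\xi}]$ and suppose that $\varphi(\lambda)>1/s$. Since $\varphi$ is convex and $\varphi(0)=1$, we have $\varphi'(\lambda)>0$. Tilt each step by the density $e^{-\lambda\xi}/\varphi(\lambda)$. The tilted steps have mean $-\varphi'(\lambda)/\varphi(\lambda)<0$, so $\tau$ is almost surely finite under the tilted law. Moreover, $S_\tau\ge-1$ because $S_{\tau-1}\ge0$. Hence Lemma A.1 gives
$$1=\mathbb E\big[e^{-\lambda S_\tau}\varphi(\lambda)^{-\tau};\tau<\infty\big]\le e^\lambda\,\mathbb E[s^\tau;\tau<\infty]=e^\lambda(1-\lambda)<1,$$
a contradiction. ∎

Below, $P_{\mathbf a}$ and $E_{\mathbf a}$ refer to the state process started at $x_0$ under the true kernel and the policy $\mathbf a$, with the fitted models held fixed.

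**Lemma A.3.** *Let $\mathcal B$ be a random subset of $\mathcal X\times A$ that contains each given pair with probability at most $\beta$. Then, with probability at least $1-16H|A|^T\beta/\varepsilon$, every policy satisfies*
$$\sum_{t\ge0}\alpha^tP_{\mathbf a}\big((X_t,a_t(X_t))\in\mathcal B\big)\le\frac{\varepsilon}{4H}.\tag{A.2}$$

*Proof.* By (2.3), the terms with $t\ge T$ contribute at most $\varepsilon/(8H)$. Let $u_t$ be the deterministic law of the state–action pair at time $t$ under $P$ and independent uniform actions. Comparing probabilities path by path gives
$$P_{\mathbf a}\big((X_t,a_t(X_t))\in\mathcal B\big)\le|A|^{t+1}u_t(\mathcal B)$$
for every policy. The sum of the right-hand sides over $t<T$ has expectation at most $2|A|^T\beta$. Apply Markov's inequality at the level $\varepsilon/(8H)$. ∎

For the lower bounds, fix $\gamma\in(0,1/2]$ and put $\kappa:=1/(1-\gamma)\in(1,2]$. Let $Z$ be the centred stable variable with $\mathbb E[e^{-tZ}]=e^{t^\kappa}$ for $t\ge0$. We use the following standard facts (Samorodnitsky and Taqqu, 1994, Chapter 1; Bertoin, 1996, Chapter VIII).

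- $Z$ has a bounded positive density and finite absolute moments of all positive orders below $\kappa$.
- If $\kappa<2$, then $z^\kappa\,\mathbb P(Z>z)$ has a positive limit as $z\to\infty$.
- A sum of $N$ independent copies of $Z$ has the law of $N^{1/\kappa}Z$.
- Every nonzero linear combination of independent copies is strictly $\kappa$-stable. It is therefore negative with probability at least $1-1/\kappa=\gamma$.

For $\rho\in(0,1/2]$, define $z_\rho$ by $\mathbb P(Z>z_\rho)=\rho$, and set $b(\rho):=\mathbb E[Z;Z>z_\rho]$. This function is positive and continuous, and $b(\rho)\ge\rho z_\rho$. Consequently, with $c>0$ depending only on $\gamma$,
$$b(\rho)\ge c\rho\quad\text{for }\gamma\le1/2,\qquad b(\rho)\ge c\rho^\gamma\quad\text{for }\gamma<1/2.\tag{A.3}$$

**Lemma A.4.** *There are $c,C>0$, depending only on $\gamma$, such that the following holds for $N\ge2$ and $\rho\in(0,1/2]$. There exist integers $m,R\le(N/\rho)^C$, a number $n_*\in[0,NR)$, and i.i.d. pairs $(p_k,n_k)_{k\le N}$. Here $n_k$ maps $\{1,\dots,m\}$ to $\{0,\dots,R\}$, and $p_k$ satisfies the hypothesis of Theorem 3.1 for the uniform law $p$ on $\{1,\dots,m\}$. With probability at least $7/8$, the set*
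$$B:=\Big\{y:\sum_kn_k(y)\le n_*\Big\}\tag{A.4}$$
*satisfies*
$$p(B)\le2\rho,\qquad\min_kp_k(B)-p(B)\ge\frac{c\,b(\rho)N^{-\gamma}}{\log(N/\rho)}.$$

*Proof. Step 1: the models.* Let $Z_k(y)$, for $k\le N$ and $y\le m$, be independent copies of $Z$, and let $\bar Z_k$ be their average over $y$. With $\ell:=2+\log(32Nm)$, define
$$p_k(y):=\frac{1+\sigma_k(Z_k(y)-\bar Z_k)}{m},\qquad\frac1{\sigma_k}:=\max\Big\{\ell,\ \max_y\big(\bar Z_k-Z_k(y)\big)\Big\}.$$
These are i.i.d. probability vectors. The difference $p_k[g]-p[g]$ has the sign of $\sum_yZ_k(y)(g(y)-p[g])$. It is therefore nonpositive with probability at least $\gamma$.

*Step 2: a set overweighted by all models.* Put $\Sigma(y):=\sum_kZ_k(y)$, $u:=N^{1/\kappa}z_\rho$ and $B':=\{y:\Sigma(y)>u\}$. Then $\mathbb P(y\in B')=\rho$, and exchangeability in $k$ gives
$$\mathbb E\big[Z_k(y)\mathbf 1_{B'}(y)\big]=N^{1/\kappa-1}b(\rho)=N^{-\gamma}b(\rho)=:\Delta.$$

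Consider the $2N+1$ averages over $y$ of $Z_k\mathbf 1_{B'}$, $Z_k$ and $\mathbf 1_{B'}$. Each is an average of i.i.d. terms whose moment of order $\nu:=(1+\kappa)/2$ is bounded in terms of $\gamma$. For independent centred variables, $\mathbb E|\sum_i\xi_i|^\nu\le2\sum_i\mathbb E|\xi_i|^\nu$ (von Bahr and Esseen, 1965). Each average thus has mean absolute deviation $O(m^{1/\nu-1})$.

By (A.3), $\Delta\ge c\rho/N$. We can therefore choose $m$ polynomial in $N/\rho$ so that all these averages are within $\min\{\Delta/4,\rho\}$ of their means, except with probability $1/32$. Since $\mathbb P(Z\le-z)\le e^{1-z}$, all $Z_k(y)$ exceed $1-\ell$, except with probability $1/32$. Outside these two events, $\sigma_k=1/\ell$ for all $k$, $p(B')\le2\rho$, and
$$p_k(B')-p(B')=\sigma_k\Big(\frac1m\sum_yZ_k(y)\mathbf 1_{B'}(y)-\bar Z_k\,p(B')\Big)\ge\frac{\Delta}{2\ell}.$$

*Step 3: rounding.* Let $G:=\lceil C'Nm/\rho\rceil$, with $C'$ large in terms of $\gamma$. Markov's inequality gives $|z_\rho|\le\mathbb E|Z|/\rho$, so $|u|<NG$. By Markov's inequality and the density bound, except with probability $1/16$, all $|Z_k(y)|\le G$ and no $\Sigma(y)$ lies in $(u-N/G,u]$.

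Set $R:=2G^2$ and $n_*:=G(NG-u)$. Let $n_k(y)$ be $\lfloor G(G-Z_k(y))\rfloor$, clipped to $[0,R]$. On the event just described,
$$G(NG-\Sigma(y))-N<\sum_kn_k(y)\le G(NG-\Sigma(y)),$$
and hence $B=B'$. ∎

The next lemma makes the robust-optimal policy find such a set $B$.

**Lemma A.5.** *Let $N\ge5$ and $\gamma\le1/2$, and let $p$ be uniform on $\{1,\dots,m\}$. Let $(p_k,n_k)_{k\le N}$ be i.i.d., where $n_k$ takes values in $\{0,\dots,R\}$ and $\mathbb P(p_k[g]\le p[g]+\eta)\ge\gamma$ for all $[0,1]$-valued $g$. Define $B$ by (A.4) with $0\le n_*<NR$.*

*Then there are an integer $D\le C_0\log(NR)$, with $C_0$ absolute, and a problem with two actions satisfying Assumption 2.1, with the following property. With probability at least $7/8$, every robust-optimal policy satisfies*
$$V(x_0)-J_{\mathbf a^*}(x_0)\ge\tfrac12\alpha^{D+3}H\,\big(\min_kp_k(B)-p(B)\big).$$

*Proof. Step 1: construction.* Give model $k$ an independent uniform label $I_k\in\{1,\dots,8N^2\}$ and an independent fair coin.

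Consider the Boolean function of $8N^2R$ inputs that equals one if and only if at most $n_*$ inputs are zero. Majority has monotone formulas of logarithmic depth with binary AND and OR gates (Valiant, 1984). By fixing some inputs, so does this threshold function. Insert dummy gates so that every path from the output to an input passes through exactly $D$ gates.

Let $x_+$ and $x_-$ be absorbing states. The reward is one at each step spent in $x_+$ and zero otherwise. From $x_0$, under either action, the true law on the states $1,\dots,m$ is $p$, and model $k$ uses $p_k$. Attach to each $y\le m$ its own copy of the formula, with one state for each gate and each input.

- At an OR gate, the two actions lead to its two children. All models are exact.
- At an AND gate, the true kernel moves to a uniformly chosen child. Model $k$ moves to the child indicated by its coin.
- The inputs are indexed by $(i,j)$ with $1\le i\le8N^2$ and $1\le j\le R$. The true kernel moves to $x_+$. Model $k$ moves to $x_-$ if $i=I_k$ and $j\le n_k(y)$, and to $x_+$ otherwise.
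- At $y$, the first action leads to the output gate. The second leads to $x_+$ with probability $\alpha^{D+1}/2$ and to $x_-$ otherwise. All models are exact.

Assumption 2.1 holds at $x_0$ by hypothesis. At an input, a model is exact with probability at least $1/2$. At an AND gate, it selects a child minimizing a given $g$ with probability at least $1/2$.

*Step 2: the values.* With probability at least $1-\frac1{16}-2^{1-N}\ge\frac78$, the labels are distinct and both outcomes of the coin occur. On this event, exactly $\sum_kn_k(y)$ inputs attached to $y$ have robust value zero, and the others have robust value $\alpha H$. Up to discounting, (2.1) takes a maximum at OR gates and a minimum at AND gates. The output gate therefore has robust value $\alpha^{D+1}H\mathbf 1_B(y)$. With $w:=\alpha^{D+2}H$ we obtain
$$V(y)=\tfrac w2\big(1+\mathbf 1_B(y)\big).$$

For $y\notin B$, every robust-optimal policy takes the second action, whose true value is $w/2$. For $y\in B$, no policy has true value above $w$. Thus $J_{\mathbf a^*}(y)\le V(y)$ for all $y\le m$. The claim follows from $V(x_0)=\alpha\min_kp_k[V]$ and $J_{\mathbf a^*}(x_0)\le\alpha\,p[V]$. ∎

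### A.2. Proofs of the results from Section 3

**Proof of Theorem 3.1.**

*Step 1: construction of the mixture.* On the support of $p$, define
$$\xi_k(y):=p_k(y)/p(y)-1\ge-1.$$
Put $s:=N/(N+\theta)$ and $W_0:=0$. For $k=1,\dots,N$, let $w_k$ be the probability vector proportional to $p\,e^{-W_{k-1}}$, and set
$$\pi_{k,n}:=w_k^{\otimes n}\Big\{(y_1,\dots,y_n):\sum_{i=1}^n\xi_k(y_i)<0\Big\},$$
$$\lambda_k:=\exp\Big(-\sum_{n\ge1}\frac{s^n}{n}\pi_{k,n}\Big),\qquad W_k:=W_{k-1}+\lambda_k\xi_k .$$

For each realization of the models, apply Lemma A.2 to the walk with steps $\xi_k(y_i)$, where the $y_i$ are independent with law $w_k$. This gives
$$p[e^{-W_k}]=p[e^{-W_{k-1}}]\;w_k[e^{-\lambda_k\xi_k}]\le(1+\theta/N)\,p[e^{-W_{k-1}}].$$
Consequently,
$$p[e^{-W_N}]\le e^\theta\le1+2\theta.\tag{A.5}$$
Let $\Lambda:=\sum_k\lambda_k$ and $\bar p:=\Lambda^{-1}\sum_k\lambda_kp_k$. Then $W_N=\Lambda(\bar p/p-1)$ on the support of $p$.

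*Step 2: the total weight is large.* For fixed $y_1,\dots,y_n$ we have
$$\sum_i\xi_k(y_i)=p_k[g]-p[g],\qquad\text{where }g:=\sum_i\mathbf 1_{\{y_i\}}/p(y_i).$$
By the hypothesis applied to $-g$, this sum is negative with probability at most $1-\gamma$.

The vector $w_k$ is measurable with respect to $\mathcal F_{k-1}:=\sigma(p_1,\dots,p_{k-1})$, and $p_k$ is independent of $\mathcal F_{k-1}$. Hence $\mathbb E[\pi_{k,n}\mid\mathcal F_{k-1}]\le1-\gamma$. Jensen's inequality yields
$$\mathbb E[\lambda_k\mid\mathcal F_{k-1}]\ge\exp\Big(-(1-\gamma)\sum_{n\ge1}\frac{s^n}n\Big)=(1-s)^{1-\gamma}\ge\Big(\frac\theta{2N}\Big)^{1-\gamma}.$$
Since $e^{-\lambda}\le1-\lambda/2$ on $[0,1]$, successive conditioning gives
$$\mathbb E[e^{-\Lambda}]\le\exp\big(-\tfrac14N^\gamma\theta^{1-\gamma}\big)=e^{-2L}.$$
By Markov's inequality, $\mathbb P(\Lambda<L)\le e^{-L}$.

*Step 3: comparison of expectations.* For all $t\in\mathbb R$ and $z\le1$,
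$$tz\le e^{-t}-1+t+z^2.\tag{A.6}$$
This is clear for $z=1$. For $z<1$, the minimum over $t$ of $e^{-t}+t(1-z)$ equals $(1-z)(1-\log(1-z))$, which is at least $(1-z)(1+z)$.

Let $g$ be $[0,1]$-valued and put $z:=g-p[g]\le1$. The mass of $\bar p$ outside the support of $p$ equals $-p[W_N]/\Lambda$. Using $p[z]=0$, then (A.6), and then (A.5), we obtain
$$\Lambda\big(\bar p[g]-p[g]\big)\le p[W_Nz]-p[W_N]\le p[e^{-W_N}]-1+p[z^2]\le2\theta+\operatorname{Var}_p(g).$$
The same bound for $1-g$ proves (3.1) on the event $\{\Lambda\ge L\}$. For the last assertion, take $\theta=1$ and use $\operatorname{Var}_p(g)\le1/4$. ∎

**Proof of Theorem 3.2.**

*Step 1: good pairs.* Put $L:=16H/\varepsilon\ge16$ and $\theta:=1/H$. Call $(x,a)$ *good* if some $\bar P(x,a)\in\operatorname{co}\mathcal P(x,a)$ satisfies (3.1) with these parameters and $p=P(x,a)$. Let $\mathcal B$ be the set of remaining pairs, and set $\bar P(x,a):=P^{(1)}(x,a)$ on $\mathcal B$.

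The models contain $K$ disjoint groups, each of a size $n$ with $n^\gamma\theta^{1-\gamma}/8\ge L$. The groups are independent, so by Theorem 3.1 each pair belongs to $\mathcal B$ with probability at most $e^{-KL}$. By Lemma A.3, (A.2) holds for all policies except with probability
$$L|A|^Te^{-KL}\le|A|^Te^{-KL/2}.$$
This event does not involve the reward function, and we work on it from now on.

*Step 2: the one-step error.* Fix a reward function and a policy. Let $v_t(x)\in[0,H]$ be the value under $\bar P$ of following the policy from state $x$ at time $t$. Let $\mu_t(x)$ and $\sigma_t^2(x)$ be the mean and variance of $r(x,a_t(x),\cdot)+\alpha v_{t+1}$ under $P(x,a_t(x))$. This function takes values in $[0,H]$. Applying (3.1) after division by $H$ gives
$$e_t(x):=\big(v_t(x)-\mu_t(x)\big)_+\le\frac{2+\sigma_t^2(x)/H}{L}+H\,\mathbf 1_{\mathcal B}(x,a_t(x)).\tag{A.7}$$
Set $\mathcal E:=\sum_t\alpha^tE_{\mathbf a}[e_t(X_t)]$, which is finite. By (2.2) and telescoping,
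$$V_{\mathbf a}(x_0)-J_{\mathbf a}(x_0)\le v_0(x_0)-J_{\mathbf a}(x_0)=\sum_t\alpha^tE_{\mathbf a}\big[(v_t-\mu_t)(X_t)\big]\le\mathcal E .$$

*Step 3: the total variance.* We have $(r+\alpha v_{t+1})^2\le\alpha v_{t+1}^2+2H$ and $\mu_t^2\ge v_t^2-2He_t$. Hence
$$\sigma_t^2(x)\le\alpha P(x,a_t(x))[v_{t+1}^2]-v_t(x)^2+2H+2He_t(x).$$
In the discounted sum, the first two terms telescope to $-v_0(x_0)^2\le0$. Therefore
$$\sum_t\alpha^tE_{\mathbf a}[\sigma_t^2(X_t)]\le2H^2+2H\mathcal E.$$
Summing (A.7) and using (A.2), we find
$$\mathcal E\le\frac{4H+2\mathcal E}{L}+\frac\varepsilon4\le\frac\varepsilon2+\frac{\mathcal E}8 .$$
Thus $\mathcal E\le\varepsilon$. ∎

**Proof of Theorem 3.3.** Apply Lemma A.4 with $\rho=1/H$. The states are $x_0$, the points $1,\dots,m$, and an absorbing state $x_+$. The reward is one at each step spent in $x_+$ and zero otherwise. From $x_0$, under either action, the true law is $p$ and model $k$ uses $p_k$. At $y\le m$, one action leads to $x_+$ and the other returns to $x_0$. All models are exact outside $x_0$.

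Let $\mathbf a$ move to $x_+$ exactly when $y\in B$. If $B$ has probability $q$ in each round, the value of this policy at $x_0$ is
$$j(q)=\frac{\alpha^2qH}{1-\alpha^2+\alpha^2q}.$$
Reaching $x_+$ is at least as valuable as returning to $x_0$, so nature minimizes the probability of $B$ in every round. Hence
$$J_{\mathbf a}(x_0)=j\big(p(B)\big),\qquad V_{\mathbf a}(x_0)=j\big(\min_kp_k(B)\big).$$

The function $j$ is increasing. Since $\alpha\ge1/2$ and $1/H\le1-\alpha^2\le2/H$,
$$j'(q)=\frac{\alpha^2(1-\alpha^2)H}{(1-\alpha^2+\alpha^2q)^2}\ge\frac{H^2}{100}\qquad\text{for }0\le q\le3/H .$$

Let $\gamma<1/2$. By Lemma A.4 and (A.3), with probability at least $7/8$ we have $p(B)\le2/H$ and
$$\min_kp_k(B)-p(B)\ge\Delta':=\frac{c\,(NH)^{-\gamma}}{\log(NH)},$$
where we may take $c\le1$. The condition $N^\gamma\ge H^{1-\gamma}$ ensures that $\Delta'\le1/H$. The overvaluation is therefore at least $H^2\Delta'/100$, as claimed. For $\gamma=1/2$, use the first bound in (A.3) instead.

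Finally, every mixture $\bar p$ satisfies $d_{\rm TV}(p,\bar p)\ge\min_kp_k(B)-p(B)$. The last assertion follows from Lemma A.4 with $\rho=1/2$. ∎

### A.3. Proofs of the results from Section 4

**Proof of Theorem 4.1.** Fix $K$ disjoint groups of $M$ models each. Let $V^j$ and $Q^j$ solve (2.1) after group $j$ is deleted. Then $V\le V^j\le H$, and $V^j$ is independent of the models in group $j$.

*Step 1: deleting a typical group changes little.* Define
$$D_t:=\max_x\sum_{j=1}^K\big(V^j(x)-V(x)-\alpha^tH\big)_+,$$
so that $D_0=0$. Fix $(x,a)$ and an index $k$ attaining the minimum in (2.1). If $k$ is not in group $j$, then
$$\big(Q^j(x,a)-Q^*(x,a)-\alpha^{t+1}H\big)_+\le\alpha P^{(k)}(x,a)\big[(V^j-V-\alpha^tH)_+\big].$$
At most one group contains $k$, and for that group the left-hand side is at most $H$. Bounding the maximum over actions by the sum over actions gives $D_{t+1}\le|A|(H+D_t)$. Hence $D_T\le2H|A|^T$. By (2.3) and the choice of $K$,
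$$\frac1K\sum_j(V^j-V)\le\alpha^TH+\frac{2H|A|^T}K\le\frac{3\varepsilon}{8H}\qquad\text{on all of }\mathcal X.\tag{A.8}$$

*Step 2: testing with the deleted group.* For a pair $(x,a)$, put $g_j:=r(x,a,\cdot)+\alpha V^j$. Call the pair *good* if each group $j$ contains a model $k$ with
$$P^{(k)}(x,a)[g_j]\le P(x,a)[g_j]+\eta H.$$
Condition on the models outside group $j$ and apply Assumption 2.1 to $g_j/H$. This shows that a given pair fails to be good with probability at most $Ke^{-\gamma M}$. Let $\mathcal B$ be the set of such pairs. By Lemma A.3, (A.2) holds except with probability $2K^2e^{-\gamma M}\le\delta$.

At a good pair, $V\le V^j$ implies $Q^*(x,a)\le P(x,a)[g_j]+\eta H$ for every $j$. Average over $j$ and use (A.8). Together with the trivial bound on $\mathcal B$, this gives, for all pairs,
$$Q^*(x,a)\le P(x,a)\big[r(x,a,\cdot)+\alpha V\big]+\eta H+\frac{3\varepsilon}{8H}+H\,\mathbf 1_{\mathcal B}(x,a).$$
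For the action of a robust-optimal policy, the left-hand side equals $V(x)$. Telescoping along the true state process and using (A.2) yields
$$V(x_0)-J_{\mathbf a^*}(x_0)\le\eta H^2+\frac{3\varepsilon}8+\frac\varepsilon4\le\eta H^2+\varepsilon.\qquad∎$$

**Proof of Theorem 4.2.** For $\alpha\ge1/2$ we have $\alpha\ge e^{-2/H}$. The factor $\alpha^{D+3}$ in Lemma A.5 is therefore at least $(NR)^{-C_1/H}$, with $C_1$ absolute.

For (i), combine Lemma A.5 with Lemma A.4 for $\rho=1/2$. Here $R$ is polynomial in $N$, and the two exceptional events have total probability at most $1/4$.

For (ii), let $n:=\lceil\eta^{-2}\rceil$ and $m:=2Nn$. Let $p_k$ be the empirical law of $n$ independent draws from the uniform law $p$ on $\{1,\dots,m\}$. Chebyshev's inequality gives $\mathbb P(p_k[g]>p[g]+\eta)\le1/4$ for every $[0,1]$-valued $g$. Set
$$n_k(y):=\mathbf 1_{\{p_k(y)=0\}},\qquad R:=1,\qquad n_*:=N-1.$$
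Then $B$ is the union of the supports of the $p_k$. Thus $p_k(B)=1$ for all $k$, whereas $p(B)\le1/2$. Lemma A.5 gives the assertion. ∎
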